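\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,mdframed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\BNS}{\texttt{BNS}}

\title{Bandit Newton Step without Hessian Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit Newton Step (\BNS) is a second-order algorithm for adversarial bandit convex optimization, due to Suggala, Sun, Netrapalli and Hazan. Their main theorem bounds its regret on $\kappa$-convex losses by $\tilde O(d^{2.5}\kappa^2\sqrt T)$. The hard part of their proof shows that the estimated cumulative Hessian stays close to the true one.

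We give a short proof that never compares these two matrices. The estimate evolves multiplicatively, and it is enough to follow two scalar functions of it: its log-determinant and the trace of a negative power. We recover the original inequality with its constants, for a wider range of step sizes and with one term smaller by a factor of $d$. In particular, \BNS{} attains the regret $\tilde O(d^{1.5}\kappa\sqrt T)$ that its authors conjectured.
\end{abstract}

\section{Introduction}

In bandit convex optimization (BCO), a learner plays a point $y_t\in\R^d$ in each of $T$ rounds and sees only the value $f_t(y_t)$ of a convex loss chosen by an adversary. Its performance against a convex compact set $\K\subset\R^d$ is measured by
\[
\mathrm{Regret}_T=\sum_{t=1}^T f_t(y_t)-\min_{x\in\K}\sum_{t=1}^T f_t(x).
\]
\citet{suggala2024} showed that a plain Newton method, which may play slightly outside $\K$, has regret $\tilde O(\sqrt T)$ when the losses are \emph{$\kappa$-convex}. This means that the Hessian of each loss varies over the domain by at most a factor $\kappa$. Linear, convex quadratic and logistic losses are examples.

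Their algorithm, \BNS, explores and takes steps using a matrix $A_t$ that accumulates noisy, indefinite Hessian estimates. Their analysis introduces a noiseless counterpart of $A_t$ and two deterministic envelopes for that counterpart. An induction over time, with the matrix Freedman inequality \citep{tropp2011} applied at every step, then shows that $A_t$ and its counterpart agree up to a constant factor. We show that this comparison is unnecessary.

\subsection{Our contributions}

The update of \BNS{} has the form $A_t=A_{t-1}^{1/2}(I+W_t)A_{t-1}^{1/2}$, where $W_t$ is small and has a positive semidefinite conditional mean. The regret analysis needs only two facts about this process. First, $A_t$ should stay above $I/2$. This holds because $\tr A_t^{-p}$ barely grows in expectation. Second, exploration should be cheap. Its cost in round $t$ is bounded by a multiple of the mean of $\tr W_t$, which is the increment of $\log\det A_t$ up to a second-order term.

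\begin{mdframed}
\textbf{Contribution 1.} A short proof of the \BNS{} regret theorem (Theorem~\ref{thm:main}). It uses no martingale concentration theorem, no covering argument and no comparison matrices. Beyond elementary facts, it needs only the divergence theorem and the Lieb--Thirring trace inequality.
\end{mdframed}

The envelopes cost the original proof a factor $\kappa$ in the step size, which we recover. We also save a factor $d$ in the cost of exploration, by using the covariance of the perturbation instead of its length.

\begin{mdframed}
\textbf{Contribution 2.} With a different tuning, \BNS{} has regret $\tilde O(d^{1.5}\kappa\sqrt T)$ (Corollary~\ref{cor:rates}), as conjectured in Section~3 of \citet{suggala2024}.
\end{mdframed}

\begin{table}[ht]
\centering
\begin{tabular}{c||c|c}
\hline
Analysis & Control of $A_t$ & Regret\\
\hline\hline
\citet{suggala2024}, main & matrix Freedman, envelopes & $\tilde O(d^{2.5}\kappa^2\sqrt T)$\\\hline
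\citet{suggala2024}, alternate & scalar Freedman, covering & $\tilde O(d^{3}\kappa\sqrt T)$\\\hline
\textbf{Corollary~\ref{cor:rates}} & two scalar potentials & $\tilde O(d^{1.5}\kappa\sqrt T)$\\\hline
\end{tabular}
\caption{Analyses of \BNS{} for $\mathrm{diam}(\K)=\sqrt d$, omitting the scale of the losses.}
\end{table}

\subsection{Related works}

\paragraph{Bandit Newton methods.}
The closest work is \citet{suggala2024}. We keep their algorithm and their way of using $\kappa$-convexity to compare smoothed losses. Their separate results on memory and control are not treated here. The projection inequality and the log-determinant potential come from the Online Newton Step of \citet{hazan2007}, and shrinking the exploration as curvature accumulates goes back to \citet{hazan2014}. A comparison between the estimated cumulative Hessian and its noiseless version also appears in \citet{lattimore2023} and \citet{fokkema2024}. \citet{sun2024} avoid it in a model where a curvature matrix is revealed to the learner. We know of no analysis of \BNS{} itself other than the two in \citet{suggala2024}.

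\paragraph{General convex losses.}
\citet{bakhtiari2026} and \citet{he2026} recently obtained regret $\tilde O(d^{1.5}\sqrt T)$ for all bounded convex losses, so the rate in Contribution~2 is new only as a guarantee for \BNS. Their algorithms use convex extensions and restarts, and their theorems do not cover \BNS. The method of \citet{he2026} is built on a multiplicative update of the sampling matrix. That of \citet{bakhtiari2026} has a fallback rule like the one we use.

\paragraph{Matrix potentials.}
Bounding an extreme eigenvalue through a trace potential, a trace inequality and Markov's inequality is the method of \citet{ahlswede2002}. Traces of inverses serve as barriers in \citet{batson2012}, and \citet{huang2022} control random matrix products through Schatten norms. The factorization of $A_t$ already occurs in the alternate analysis of \citet{suggala2024}, where it is used to compare consecutive matrices. Our contribution is to show that this factorization and these standard devices can replace Hessian concentration altogether.

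\subsection{Paper organization}
Section~\ref{sec:prelim} lists the assumptions and tools. Section~\ref{sec:bns} states the algorithm and the theorem. Appendix~\ref{app:proof} contains the complete proof. Appendix~\ref{app:conventions}, which the proof does not use, explains why some conventions left implicit in the original statement have to be spelled out.

\subsection{Notations}
We write $\ball$ and $\sphere$ for the Euclidean unit ball and sphere of $\R^d$, and $\|\cdot\|$ for the Euclidean and operator norms. For $A\succeq0$ let $\|z\|_A^2=z^\top Az$. For $A\succ0$ let $\Pi_\K^A$ be the projection onto $\K$ in this norm. Logarithms are natural. Our $A_t$ and $g_t$ are the $\tilde A_t$ and $\tilde\nabla_t$ of \citet{suggala2024}.

\section{Preliminaries}\label{sec:prelim}

\subsection{BCO}
Let $\K\subset\R^d$ be convex and compact with diameter $D$. The learner plays in $\K^+=\K+\sqrt2\,\ball$.

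\begin{assumption}[Oblivious adversary]\label{as:obl}
The losses $f_1,\dots,f_T$ are chosen before the first round.
\end{assumption}

\begin{assumption}[$\kappa$-convex losses]\label{as:curv}
There are constants $0<c\le C\le\kappa c$ and matrices $0\preceq H_t\preceq I$ such that $cH_t\preceq\nabla^2f_t(x)\preceq CH_t$ for all $t$ and all $x\in\K^+$.
\end{assumption}

\begin{assumption}[Bounded range and gradients]\label{as:bdd}
For all $t$ and all $x\in\K$, we have $|f_t(x)|\le B$ and $\|\nabla f_t(x)\|\le L$.
\end{assumption}

By Taylor's theorem, for $x,y\in\K^+$,
\begin{equation}\label{eq:taylor}
\frac c2\|y-x\|_{H_t}^2\le f_t(y)-f_t(x)-\langle\nabla f_t(x),y-x\rangle\le\frac C2\|y-x\|_{H_t}^2 .
\end{equation}
In particular, $|f_t|\le B^*:=B+\sqrt2(L+\sqrt2C)$ on $\K^+$.

\subsection{Two classical facts}
If $\phi:\ball\to\R$ is Lipschitz, $u$ is uniform on $\sphere$ and $b$ is uniform on $\ball$, then the divergence theorem gives the identity used by \citet{flaxman2005}:
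\begin{equation}\label{eq:div}
d\,\E[\phi(u)u]=\E[\nabla\phi(b)].
\end{equation}
The Lieb--Thirring inequality \citep{lieb1976,araki1990} states that for positive definite matrices $P,Q$ and real $p\ge1$,
\begin{equation}\label{eq:lt}
\tr\big[(P^{1/2}QP^{1/2})^p\big]\le\tr\big[P^pQ^p\big].
\end{equation}

\section{\BNS: Regret for $\kappa$-Convex Losses}\label{sec:bns}

Algorithm~\ref{alg:bns} is \BNS. Line~\ref{line:guard} specifies what happens on the rare event that $A_t$ becomes too small.

\begin{algorithm}[ht]
\caption{\BNS: Bandit Newton Step \citep{suggala2024}}\label{alg:bns}
\textbf{Input:} $\K$, step size $\eta>0$, parameter $\kappa'>0$, horizon $T$.
\begin{algorithmic}[1]
\STATE Choose $x_1\in\K$ and set $A_0=I$.
\FOR{$t=1,\dots,T$}
\STATE Sample $u_t,v_t$ independently and uniformly from $\sphere$. Play $y_t=x_t+\frac12A_{t-1}^{-1/2}(u_t+v_t)$.
\STATE Set $g_t=2d f_t(y_t)A_{t-1}^{1/2}u_t$ and $\tilde H_t=2d^2f_t(y_t)A_{t-1}^{1/2}(u_tv_t^\top+v_tu_t^\top)A_{t-1}^{1/2}$.
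\STATE Set $A_t=A_{t-1}+\frac{\eta}{\kappa'}\tilde H_t$.
\STATE If $A_t\not\succeq\frac12I$, leave the loop and play $x_1$ in all remaining rounds.\label{line:guard}
\STATE Set $x_{t+1}=\Pi_\K^{A_t}\big[x_t-\eta A_t^{-1}g_t\big]$.\label{line:step}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\BNS{} regret]\label{thm:main}
Suppose Assumptions~\ref{as:obl}--\ref{as:bdd} hold and $\ell:=\log(dT^2)>0$. Let $\kappa'\ge\kappa$ and $0<\eta\le\kappa'\lambda_0$, where $\lambda_0=(24d^{3/2}B^*\sqrt{T\ell})^{-1}$. Then for every $x\in\K$, Algorithm~\ref{alg:bns} satisfies
\begin{equation}\label{eq:main}
\E\left[\sum_{t=1}^T f_t(y_t)-f_t(x)\right]\le\frac{D^2}{2\eta}+3\eta d^2(B^*)^2T+\frac{2\kappa\kappa'\log(1+\eta CT/\kappa')}{\eta}.
\end{equation}
\end{theorem}

The theorem of \citet{suggala2024} requires $\eta\le\kappa'\lambda_0/\kappa$ and has an extra factor $d$ in the last term, so it follows from Theorem~\ref{thm:main}.

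\begin{corollary}\label{cor:rates}
Let $D\le\sqrt d$. The original tuning $\kappa'=\kappa$, $\eta=\lambda_0$ gives
\[
\E[\mathrm{Regret}_T]\le\tilde O\big((d^{2.5}+d^{1.5}\kappa^2)B^*\sqrt T\big).
\]
The tuning $\kappa'=\max\{\kappa,d\}$, $\eta=\kappa'\lambda_0$ gives $\E[\mathrm{Regret}_T]\le\tilde O(d^{1.5}\kappa B^*\sqrt T)$.
\end{corollary}

\begin{proof}
Take $x$ to be the best point in hindsight, which is deterministic by Assumption~\ref{as:obl}. Since $C\le B^*/2$, the logarithm in \eqref{eq:main} is at most $\log(1+\sqrt T)$. Up to constants and logarithms, the three terms of \eqref{eq:main} are at most $B^*\sqrt T$ times $d^{2.5}$, $\sqrt d$ and $d^{1.5}\kappa^2$ for the first tuning. For the second, the factors are $d^{1.5}$, $\kappa'\sqrt d$ and $d^{1.5}\kappa$, and $\kappa'\le\kappa d$.
\end{proof}

\paragraph{Proof overview.}
For $T\le6d^2$ the bound is trivial. For larger $T$, Lemma~\ref{lem:est} records the moments of the estimators. Lemma~\ref{lem:floor} uses $\tr A_t^{-p}$ to show that the loop ends early with probability at most $T^{-3}$. Lemma~\ref{lem:volume} uses $\log\det A_t$ to bound the cost of exploration. The usual Online Newton Step telescoping then gives \eqref{eq:main}.

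\paragraph{Comparison with the original statement.}
We have made explicit three conventions on which the original proof relies.
\begin{enumerate}
\item Its boundedness assumption is printed as $f_t\le B$ and used as $|f_t|\le B$.
\item Its curvature assumption is printed on $\K+\ball$ and used on $\K+\sqrt2\,\ball$. This is the source of the factors $\sqrt2$ in $B^*$.
\item It works on an event where $A_t\succeq I/2$ for all $t$ and charges a constant for the complement, without saying what is played there. Line~\ref{line:guard} acts only on that complement, and its cost is included in \eqref{eq:main}.
\end{enumerate}
Appendix~\ref{app:conventions} shows that the statement is false if the second or the third convention is dropped. The original concentration lemma also assumes $T=\tilde\Omega(d)$, which we do not need.

\section{Conclusions, discussions, and future work}
The regret bound for \BNS{} does not require $A_t$ to approximate the cumulative Hessian. A lower bound on its smallest eigenvalue and an upper bound on its expected log-determinant suffice. Two questions remain.
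\begin{itemize}
\item \textbf{Dimension.} The factor $d^{1.5}$ comes from the variance of the Hessian estimate. Can $\kappa$-convexity be used to reach regret $\tilde O(d\sqrt T)$ for constant $\kappa$?
\item \textbf{General losses.} Can the same two potentials shorten the analysis of bandit Newton methods that use focus regions and restarts?
\end{itemize}

\appendix

\section{Regret of Bandit Newton Step (Section~\ref{sec:bns})}\label{app:proof}

Let $\E_t$ denote expectation given the first $t-1$ rounds, and set
\[
\lambda=\eta/\kappa',\qquad \eps=4\lambda d^2B^*,\qquad s=\lambda CT .
\]
The last term of \eqref{eq:main} is $\frac{2\kappa}{\lambda}\log(1+s)$, and the hypothesis $\lambda\le\lambda_0$ says that
\begin{equation}\label{eq:step}
T\eps^2\le\frac{d}{36\,\ell}.
\end{equation}

\subsection{Short Horizons}
Suppose $T\le6d^2$. Each $y_t$ has its conditional mean in $\K$ and lies within distance $\sqrt2$ of that mean. By \eqref{eq:taylor}, the left side of \eqref{eq:main} is therefore at most $LDT+CT$. By the AM--GM inequality, the first two terms on the right sum to at least $\sqrt6\,dDB^*\sqrt T\ge LDT$. Since $C\le B^*/2$ and $\ell\ge\log2$, we have $s\le\sqrt T/(48d^{3/2}\sqrt\ell)\le1$. Hence $\log(1+s)\ge s/2$, and the last term is at least $CT$. This proves \eqref{eq:main}.

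From now on $T>6d^2$. Then $\ell>3$. Also $\ell\le\frac52\log T\le2\sqrt T$ and $d\le\sqrt{T/6}$, so $d\ell\le T$. Thus \eqref{eq:step} gives
\begin{equation}\label{eq:eps}
\eps\le\frac1{6\ell}\le\frac1{18}.
\end{equation}

\subsection{Properties of the Estimators}
Let $\tau\le T$ be the last round in which the loop is entered. The event $\{t\le\tau\}$ is determined by the first $t-1$ rounds, and on it $A_{t-1}\succeq I/2$. For $t\le\tau$ define
\[
W_t=\lambda A_{t-1}^{-1/2}\tilde H_tA_{t-1}^{-1/2}=2\lambda d^2f_t(y_t)\,(u_tv_t^\top+v_tu_t^\top).
\]
For $t>\tau$ set $W_t=\tilde H_t=0$ and $A_t=A_\tau$. Let $b,b'$ be uniform on $\ball$, independent of each other and of the algorithm.

\begin{lemma}[Moments]\label{lem:est}
On $\{t\le\tau\}$, with $\xi_t=\frac12A_{t-1}^{-1/2}(b+v_t)$,
\begin{equation}\label{eq:means}
\E_t\,g_t=\E_t\nabla f_t(x_t+\xi_t),\qquad cH_t\preceq\E_t\tilde H_t\preceq CH_t .
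\end{equation}
Moreover, for every $t$,
\begin{equation}\label{eq:W}
\E_tW_t\succeq0,\qquad\|W_t\|\le\eps,\qquad\E_tW_t^2\preceq\frac{\eps^2}{d}I .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $t\le\tau$. Put $S=\frac12A_{t-1}^{-1/2}$, so that $x_t+S(\ball+\ball)\subseteq\K^+$. Applying \eqref{eq:div} first in $u_t$, and then coordinatewise in $v_t$, gives
\[
d\,\E_t[f_t(y_t)u_t]=S\,\E_t\nabla f_t(x_t+\xi_t),\qquad
d^2\,\E_t[f_t(y_t)u_tv_t^\top]=S\,\E_t\big[\nabla^2f_t(x_t+S(b+b'))\big]S .
\]
The first identity is the claim about $g_t$. The second says that $\E_t\tilde H_t=\E_t\nabla^2f_t(x_t+S(b+b'))$. This proves \eqref{eq:means}, and hence $\E_tW_t\succeq0$. Finally, $|f_t(y_t)|\le B^*$, so for a unit vector $z$,
\[
\|W_tz\|^2\le\frac{\eps^2}{4}\big(|\langle u_t,z\rangle|+|\langle v_t,z\rangle|\big)^2\le\frac{\eps^2}{2}\big(\langle u_t,z\rangle^2+\langle v_t,z\rangle^2\big).
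\]
The right side is at most $\eps^2$ and has mean $\eps^2/d$.
\end{proof}

Since $\eps<1$, every $A_t$ is positive definite, including $A_\tau$, and for all $t$,
\begin{equation}\label{eq:mult}
A_t=A_{t-1}^{1/2}(I+W_t)A_{t-1}^{1/2},\qquad(1-\eps)^tI\preceq A_t\preceq(1+\eps)^tI .
\end{equation}
In particular, all random variables below are bounded.

\subsection{Two Potentials for the Cumulative Hessian Estimate}

\begin{lemma}[Early exit]\label{lem:floor}
$\Prob(\tau<T)\le\min\{T^{-3},\eps/16\}$.
\end{lemma}

\begin{proof}
Let $p=3\ell>9$, so that $\eps\le1/(2p)$ by \eqref{eq:eps}. For $|w|\le1/(2p)$, Bernoulli's inequality gives $(1+w)^{p+2}\ge\frac{p-2}{2p}$. The second derivative of $(1+w)^{-p}$ is then at most $2p^2\frac{p+1}{p-2}\le4p^2$, so
\[
(1+w)^{-p}\le1-pw+2p^2w^2 .
\]
Applying this to the eigenvalues of $W_t$ and using \eqref{eq:W}, we get $\E_t[(I+W_t)^{-p}]\preceq(1+2p^2\eps^2/d)I$. By \eqref{eq:mult}, and \eqref{eq:lt} with $P=A_{t-1}^{-1}$ and $Q=(I+W_t)^{-1}$,
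\[
\E_t\tr A_t^{-p}\le\E_t\tr\big[A_{t-1}^{-p}(I+W_t)^{-p}\big]\le\Big(1+\frac{2p^2\eps^2}{d}\Big)\tr A_{t-1}^{-p}.
\]
Hence $\E\tr A_T^{-p}\le d\exp(2p^2\eps^2T/d)\le de^{\ell/2}$ by \eqref{eq:step}. If $\tau<T$, then $A_T$ has an eigenvalue below $1/2$, so $\tr A_T^{-p}\ge2^p\ge e^{2\ell}$. Markov's inequality gives $\Prob(\tau<T)\le de^{-3\ell/2}\le T^{-3}$.

For the second bound, if $\eps T>1/2$ then $T^{-3}\le1/(32T)\le\eps/16$. Otherwise $A_t\succeq(1-\eps T)I\succeq I/2$ for all $t$ by \eqref{eq:mult}, and the probability is zero.
\end{proof}

\begin{lemma}[Total exploration]\label{lem:volume}
$\E\sum_{t=1}^T\tr W_t\le4d\log(1+s)$.
\end{lemma}

\begin{proof}
Suppose $s\le1$. For $t\le\tau$ we have $\E_t\tr W_t=\lambda\tr(A_{t-1}^{-1}\E_t\tilde H_t)\le2\lambda Cd$. So the sum has mean at most $2ds\le4d\log(1+s)$.

Suppose $s>1$. Since $w\le\log(1+w)+w^2$ for $|w|\le1/2$, \eqref{eq:mult} gives
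\[
\tr W_t\le\log\det A_t-\log\det A_{t-1}+\tr W_t^2 .
\]
Sum over $t$ and take expectations. By \eqref{eq:W} and the concavity of $\log\det$,
\[
\E\sum_{t=1}^T\tr W_t\le\log\det\E[A_T]+T\eps^2 .
\]
By \eqref{eq:means}, $\E[A_T]\preceq(1+s)I$. By \eqref{eq:step}, $T\eps^2\le d/108\le d\log(1+s)$. The right side is therefore at most $2d\log(1+s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $x\in\K$ and write $z_t=x_t-x$. For the analysis, define $x_{\tau+1}$ by line~\ref{line:step} even if the loop was left, which is possible because $A_\tau\succ0$. The first two steps take place on $\{t\le\tau\}$.

\paragraph{Bounding one round.}
Let $\zeta$ be either $y_t-x_t$ or $\xi_t$. In both cases $\|\zeta\|\le\sqrt2$, $\E_t\zeta=0$ and $\E_t[\zeta\zeta^\top]\preceq\frac1{2d}A_{t-1}^{-1}$. By \eqref{eq:taylor}, for every $a\in\K$,
\[
0\le\E_tf_t(a+\zeta)-f_t(a)\le\delta_t:=\frac{C}{4d}\tr(A_{t-1}^{-1}H_t).
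\]
Use this at $a=x_t$ for both choices of $\zeta$, and at $a=x$ for $\zeta=\xi_t$. Then apply the lower bound in \eqref{eq:taylor} and the first identity in \eqref{eq:means}:
\[
\E_tf_t(y_t)-f_t(x)\le\E_t\big[f_t(x_t+\xi_t)-f_t(x+\xi_t)\big]+2\delta_t
\le\langle\E_tg_t,z_t\rangle-\frac c2\|z_t\|_{H_t}^2+2\delta_t .
\]
By \eqref{eq:means} and $C\le\kappa c\le\kappa'c$, we have $cH_t\succeq\E_t\tilde H_t/\kappa'$ and $CH_t\preceq\kappa\,\E_t\tilde H_t$. Therefore
\begin{equation}\label{eq:round}
\E_tf_t(y_t)-f_t(x)\le\E_t\Big[\langle g_t,z_t\rangle-\frac{z_t^\top\tilde H_tz_t}{2\kappa'}+\frac{\kappa}{2d\lambda}\tr W_t\Big].
\end{equation}

\paragraph{Bounding the Newton step.}
Projection onto $\K$ does not increase the distance to $x$, so
\[
\|z_{t+1}\|_{A_t}^2\le\|z_t-\eta A_t^{-1}g_t\|_{A_t}^2
=\|z_t\|_{A_{t-1}}^2+\lambda z_t^\top\tilde H_tz_t-2\eta\langle g_t,z_t\rangle+\eta^2\|g_t\|_{A_t^{-1}}^2 .
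\]
By \eqref{eq:mult} and \eqref{eq:eps}, $\|g_t\|_{A_t^{-1}}^2=4d^2f_t(y_t)^2\,u_t^\top(I+W_t)^{-1}u_t\le5d^2(B^*)^2$. Rearranging,
\begin{equation}\label{eq:ons}
\langle g_t,z_t\rangle-\frac{z_t^\top\tilde H_tz_t}{2\kappa'}\le\frac{\|z_t\|_{A_{t-1}}^2-\|z_{t+1}\|_{A_t}^2}{2\eta}+\frac52\eta d^2(B^*)^2 .
\end{equation}

\paragraph{Assembling the regret bound.}
Multiply \eqref{eq:round} by the indicator of $\{t\le\tau\}$, which is known before round $t$, then take expectations and sum over $t$. The bound \eqref{eq:ons} telescopes and Lemma~\ref{lem:volume} bounds the traces, giving
\[
\E\sum_{t\le\tau}\big(f_t(y_t)-f_t(x)\big)\le\frac{D^2}{2\eta}+\frac52\eta d^2(B^*)^2T+\frac{2\kappa}{\lambda}\log(1+s).
\]
Each round after $\tau$ has regret at most $2B^*$. By Lemma~\ref{lem:floor} and $\lambda\le\eta$, these rounds contribute in expectation at most
\[
2B^*T\cdot\frac{\eps}{16}=\frac12\lambda d^2(B^*)^2T\le\frac12\eta d^2(B^*)^2T .
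\]
Adding the last two displays proves \eqref{eq:main}. \qed

\section{Discussion on the Conventions (Section~\ref{sec:bns})}\label{app:conventions}

Take $d=1$, $\K=\{0\}$, $B=L=c=C=\kappa=\kappa'=1$, $H_t=0$ and $\eta=\lambda_0$. For $r\ge1$ and $M>0$, let
\[
f_t(y)=1+M\max\{|y|-r,0\}^3 .
\]
These convex losses are minimized at $0$ and satisfy the curvature condition on $\K+r\ball$. The claimed regret bound does not depend on $M$. Whenever $u_t=-v_t$, we have $y_t=0$ and $A_t=(1-4\eta)A_{t-1}$. If $k$ such rounds are followed by a round with $u_t=v_t$, the point played has absolute value $(1-4\eta)^{-k/2}$. This has positive probability. If the value exceeds $r$, the expected regret tends to infinity with $M$.

For $r=1$, take $k=1$. Line~\ref{line:guard} is not triggered in the first round, so curvature on $\K+\ball$ is insufficient with or without it. If line~\ref{line:guard} is removed, take $k=T-1$. Since $\eta T\to\infty$ as $T\to\infty$, no fixed radius $r$ is then sufficient.

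Assuming curvature on all of $\R$ does not remove the need for a fallback. Let $f_t(y)=1+y$, and suppose that $T-2$ rounds with $u_t=-v_t$ are followed by one with $u_t=v_t=-1$. Without line~\ref{line:guard},
\[
A_{T-1}=\big(1+4\eta(1-A_{T-2}^{-1/2})\big)A_{T-2},\qquad A_{T-2}^{-1/2}\ge e^{2\eta(T-2)} .
\]
For large $T$ this makes $A_{T-1}$ negative, and the last action is undefined.

\end{document}
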